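\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Ecc}{\mathrm{E}_{\mathrm{cc}}}
\newcommand{\Pcc}{P_{\mathrm{cc}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bfeta}{\bm{\eta}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bOmega}{\bm{\Omega}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\expit}{expit}

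\title{\bf An Elementary Proof of Joint Asymptotic Normality for Three-Stage
Weighting in Case-Control Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct and indirect effects can be estimated from a case-control sample by
calibrating the outcome prevalence to external covariate means and then
reweighting. Islam and Latif (2026) show that all stages of this procedure are
jointly asymptotically normal under the usual regularity conditions for
M-estimators. We give a short proof that does not use M-estimation theory. The
calibration step is exactly linear, and the remaining steps follow from Taylor's
formula on a ball so small that no fitted log odds in the sample moves
appreciably. The proof needs no preliminary consistency theorem, compact
parameter space, envelope for the weights or uniform law of large numbers. Apart
from the existence of the limiting covariance matrix, its only regularity
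condition is that the covariates have finite variance. The textbook conditions
force an exponential moment in this problem, so the theorem is obtained in full
and under weaker hypotheses. The identification theorems on which it rests are
proved as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

A case-control study reveals the distribution of the data among cases and among
controls, but not the proportions in which the two groups occur in the
population. Marginal risks depend on these proportions, and so do the direct and
indirect effects built from them. If the prevalence is known, it can be restored
by weighting \citep{manski1977,vdl2008}. If it is not, it can be recovered from
the population mean of a variable whose mean differs between the groups. This
device appears in work on diagnostic tests \citep{gart1966} and on prior
probability shift \citep{vaz2019}. It was brought to case-control data with
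external summaries by \citet{shi2024a}, who use empirical likelihood, and by
\citet{shi2024b}, who weight by an estimated prevalence.

\citet{islam2026} combine this calibration with inverse probability weights for
an exposure and a mediator. Their Theorems 1 and 2 identify the prevalence and
the effects. Their Theorem 3 builds on both and gives the joint normal limit of
the estimated prevalence, the logistic coefficients and the counterfactual
risks. We take Theorem 3 as the main theorem, and we prove all three. The two
identification arguments are classical and a few lines long, and we claim no
novelty for them.

The established route to such a limit is to stack the estimating equations of
all stages \citep{newey1994}, as \citet{bein2018} do for mediation weights. One
shows that the root is consistent, finds an integrable envelope for the Jacobian
on a fixed neighbourhood of the true parameter, and applies a uniform law of
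large numbers. The expansion that follows is easy; the work lies in these
preliminaries. \citet{islam2026} formulate their theorem in this framework and
assume its regularity conditions. The supplement containing their proof was not
available to us, so our comparison is with the route indicated in their main
text and with its textbook treatment
\citep{newey1994,vaart1998}.

This article removes the preliminaries by comparing two scales. The estimation
error is of order $n^{-1/2}$, whereas covariates with finite variance are all of
smaller order than $n^{1/2}$ in a sample of size $n$. There is therefore a ball
that is large relative to the estimation error and on which every sampled
individual's fitted probabilities change by a factor tending to one. On this
ball Taylor's formula applies to all individuals at once, and only finitely many
sample means, evaluated at the true parameter, have to converge. The ingredients
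are old. The bound on the largest observation, and its use to linearize weights,
come from \citet{owen1990}. Trapping a likelihood maximum in a small ball is a
classical argument, used for generalized linear models by \citet{fahrmeir1985}.
Closest in spirit are \citet{hjort1993}, who obtain consistency and normality
together for logistic regression and other convex criteria, and
\citet{bach2010}, who controls logistic fits through the third derivative of the
loss. What we add is that the same ball also handles the inverse probability
weights. Their remainder is proportional to the true weight, and the true weight
has conditional mean one given the covariates.

Section~\ref{sec:ident} fixes the notation and states the identification
theorems. Section~\ref{sec:est} defines the estimator, states the main theorem
and compares its hypotheses with the usual ones, and Section~\ref{sec:disc}
discusses the scope of the argument. Complete proofs follow in the Supplementary
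Materials at the end of the article. Our three theorems carry the same numbers
as in \citet{islam2026}.

\section{Setting, Estimands and Identification}\label{sec:ident}

\subsection{Sampling and design weights}

An individual's data are $O=(\bX,A,M,Y)$, with covariates $\bX\in\mathbb R^p$ and
binary exposure $A$, mediator $M$ and outcome $Y$. The population law is $P$,
with expectation $\E$ and prevalence $\pi=P(Y=1)\in(0,1)$. Put
$P_y=P(\cdot\mid Y=y)$. For a measure $Q$ we abbreviate $\int g\,dQ$ to $Qg$.

\medskip
\noindent\textit{Assumption A1 (sampling).} The data are two independent random
samples, $n_1$ cases from $P_1$ and $n_0$ controls from $P_0$. With
$n=n_1+n_0$, the fraction $\lambda=n_1/n\in(0,1)$ is fixed.
\medskip

Write $\Pcc=\lambda P_1+(1-\lambda)P_0$, with expectation $\Ecc$. The design
weight $\omega(Y;\pi)=\pi Y/\lambda+(1-\pi)(1-Y)/(1-\lambda)$ satisfies, directly
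from its definition,
\begin{equation}
\Ecc\{\omega(Y;\pi)g(O)\}=\pi P_1g+(1-\pi)P_0g=Pg \label{eq:mix}
\end{equation}
for integrable $g$.

\subsection{Causal estimands}

Let $M(a)$ and $Y(a,m)$ be the potential mediator and outcome. The
counterfactual risks are $\nu(a,a^\ast)=\E[Y\{a,M(a^\ast)\}]$, collected in
$\bnu=\{\nu(0,0),\nu(1,0),\nu(0,1),\nu(1,1)\}^\top$. When they are positive, the
total effect, pure direct effect, pure indirect effect and mediated interaction
are, in this order, the components of the vector $\RR$ given by
\[
\log\RR=\mathbf L\log\bnu,\qquad
\mathbf L=\begin{pmatrix}-1&0&0&1\\-1&1&0&0\\-1&0&1&0\\1&-1&-1&1\end{pmatrix}.
\]

\subsection{Identification of the prevalence}

For a known function $\bh=\bh(\bX)$ with values in $\mathbb R^q$, let
$\bmu_y=P_y\bh$, $\bDelta=\bmu_1-\bmu_0$ and $\bt=P\bh$.

\medskip
\noindent\textit{Assumption A2 (external information).} An external source
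supplies the population mean $\bt$, and $\E\|\bh\|^2<\infty$.

\noindent\textit{Assumption A3 (relevance).} The vector $\bDelta$ is nonzero.

\begin{theorem}\label{thm:pi}
Let Assumption A1 hold. Then $\bt=\pi\bmu_1+(1-\pi)\bmu_0$. Moreover:
\begin{enumerate}
\item[(i)] Assumptions A2 and A3 identify the prevalence as
$\pi=\bDelta^\top\mathbf W(\bt-\bmu_0)/\bDelta^\top\mathbf W\bDelta$, whichever
positive definite matrix $\mathbf W$ is used. If $q=1$, then
$\pi=(t-\mu_0)/(\mu_1-\mu_0)$.
\item[(ii)] Every $\pi'\in(0,1)$ is the prevalence of some population that
yields the same $\Pcc$ under Assumption A1, and also the same $\bt$ if
$\bDelta=\mathbf 0$. Identification thus fails when $\bt$ is unavailable or
$\bDelta=\mathbf 0$.
\item[(iii)] Under Assumption A2, the observable vector $\bt-\bmu_0$ is a
multiple of $\bDelta$, which can be tested if $q>1$.
\end{enumerate}
\end{theorem}

\subsection{Identification of the effects}

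Let $e_a(\bX)=P(A=a\mid\bX)$ and $f(m\mid a,\bX)=P(M=m\mid A=a,\bX)$. The
following conditions are imposed for all $a$, $a^\ast$ and $m$.

\medskip
\noindent\textit{Assumption C1 (consistency).} $M=M(A)$ and $Y=Y(A,M)$.

\noindent\textit{Assumption C2 (unconfoundedness).} $Y(a,m)\indep A\mid\bX$;
$Y(a,m)\indep M\mid(A,\bX)$; $M(a^\ast)\indep A\mid\bX$; and
$Y(a,m)\indep M(a^\ast)\mid\bX$.

\noindent\textit{Assumption C3 (positivity).} Almost surely, $e_a(\bX)$ and
$f(m\mid a,\bX)$ are positive.
\medskip

The weights are those of \citet{hong2010} and \citet{huber2014},
\[
W_{a,a^\ast}=\frac{I(A=a)\,f(M\mid a^\ast,\bX)}{e_a(\bX)\,f(M\mid a,\bX)},
\]
and the next theorem is the mediation formula \citep{pearl2001,imai2010} read
through (\ref{eq:mix}).

\begin{theorem}\label{thm:eff}
Let Assumptions A1 and C1 to C3 hold, and write $\omega=\omega(Y;\pi)$. Then
\begin{gather*}
\nu(a,a^\ast)=\frac{\Ecc(\omega W_{a,a^\ast}Y)}{\Ecc(\omega W_{a,a^\ast})},\qquad
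e_a(\bX)=\frac{\Ecc\{\omega I(A=a)\mid\bX\}}{\Ecc(\omega\mid\bX)},\\
f(m\mid a,\bX)=\frac{\Ecc\{\omega I(M=m)\mid A=a,\bX\}}{\Ecc(\omega\mid A=a,\bX)}.
\end{gather*}
In particular, the four effects are identified as soon as $\pi$ is.
\end{theorem}

\section{Estimation and Inference}\label{sec:est}

\subsection{Stage 1: the prevalence}\label{sec:stage1}

As in \citet{islam2026}, the external estimate $\hat\bt$ is independent of the
case-control sample and $\sqrt n(\hat\bt-\bt)\to N(\mathbf 0,\bLambda)$; known
moments correspond to $\bLambda=\mathbf 0$. Let $\hat P_y$ be the empirical
distribution in outcome group $y$, and put $\hat\bmu_y=\hat P_y\bh$ and
$\hat\bDelta=\hat\bmu_1-\hat\bmu_0$. The calibration estimator is
\begin{equation}
\hat\pi=\frac{\hat\bc^\top(\hat\bt-\hat\bmu_0)}{\hat\bc^\top\hat\bDelta},
\label{eq:pihat}
\end{equation}
where $\hat\bc$ may be any statistic that converges in probability to a vector
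$\bc$ with $\bc^\top\bDelta\ne0$. \citet{islam2026} take
$\bc=\bOmega^{-1}\bDelta$, where
\[
\bOmega=\frac{\pi^2}{\lambda}\Var(\bh\mid Y=1)
+\frac{(1-\pi)^2}{1-\lambda}\Var(\bh\mid Y=0)+\bLambda .
\]
This choice presupposes that $\bOmega$ is invertible, and Assumption A3 then
gives $\bc^\top\bDelta>0$.

\subsection{Stages 2 and 3: the weighted sample and the effects}

Stage 2 replaces the population by the mixture
$\hat P=\hat\pi\hat P_1+(1-\hat\pi)\hat P_0$, so that
$\hat Pg=n^{-1}\sum_i\omega(Y_i;\hat\pi)g(O_i)$. Stage 3 uses the models
\[
e_1(\bX;\bm\beta)=\expit(\tilde\bX^\top\bm\beta),\qquad
f(1\mid a,\bX;\bm\gamma)=\expit(\mathbf Z_a^\top\bm\gamma),
\]
with $\tilde\bX=(1,\bX^\top)^\top$ and $\mathbf Z_a=(\tilde\bX^\top,a)^\top$. Put
$\bfeta=(\bm\beta^\top,\bm\gamma^\top)^\top$, let
$\ell(\bfeta)=\log e_A(\bX;\bm\beta)+\log f(M\mid A,\bX;\bm\gamma)$, and let
$\bs(\bfeta)$ be the gradient of $\ell$, which stacks the two logistic scores.
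The estimators are defined by
\[
\hat P\bs(\hat\bfeta)=\mathbf 0,\qquad
\hat\nu(a,a^\ast)=\frac{\hat P\{W_{a,a^\ast}(\hat\bfeta)Y\}}
{\hat PW_{a,a^\ast}(\hat\bfeta)},\qquad
\log\widehat\RR=\mathbf L\log\hat\bnu .
\]

\subsection{Asymptotic properties}\label{sec:asym}

Let $\btheta=(\pi,\bfeta^\top,\bnu^\top)^\top$ and $\bpsi=\omega(Y;\pi)\bphi$,
where $\bphi=(\phi_\pi,\bs^\top,\bphi_\nu^\top)^\top$,
\[
\phi_\pi=\bc^\top(\bh-\bt),\qquad
\phi_{\nu(a,a^\ast)}=W_{a,a^\ast}(\bfeta)\{Y-\nu(a,a^\ast)\}.
\]
The three stages together solve the stacked equations
$\sum_i\bpsi(O_i)=\mathbf 0$, with $\hat\bc$ and $\hat\bt$ in place of $\bc$ and
$\bt$. At the true parameter, set
\[
\mathbf A=\Ecc\frac{\partial\bpsi}{\partial\btheta^\top},\quad
\mathbf G=\Ecc\frac{\partial\bpsi}{\partial\bt^\top},\quad
\mathbf B=\lambda\Var(\bpsi\mid Y=1)+(1-\lambda)\Var(\bpsi\mid Y=0).
\]

\noindent\textit{Assumption A4 (second moments).} The matrix $\mathbf B$ is
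finite, $\mathbf A$ is nonsingular, and $\E\|\bX\|^2<\infty$.

\begin{theorem}\label{thm:asym}
Let Assumptions A1 to A4 and C1 to C3 hold, and let both logistic models be
correct. With probability tending to one the stacked equations have exactly one
root $\hat\btheta$, and
\[
\sqrt n(\hat\btheta-\btheta)\to N(\mathbf 0,\mathbf V),\qquad
\mathbf V=\mathbf A^{-1}(\mathbf B+\mathbf G\bLambda\mathbf G^\top)\mathbf A^{-\top}.
\]
If the risks are positive, so that the log effects are defined, then
\[
\sqrt n(\log\widehat\RR-\log\RR)\to
N(\mathbf 0,\mathbf L\mathbf D\mathbf V_\nu\mathbf D\mathbf L^\top),
\]
with $\mathbf D=\mathrm{diag}(1/\bnu)$ and $\mathbf V_\nu$ the last $4\times4$
diagonal block of $\mathbf V$.
\end{theorem}

Assumption A4 takes the place of the unlisted standard regularity conditions of
\citet{islam2026}, and we must check that it is no stronger. Its first two parts
are needed to write down $\mathbf V$. As for the third, the textbook conditions
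require $\bpsi$ to be square integrable at the true parameter and to have an
integrable Lipschitz constant, or dominated derivatives, nearby
(\citealp[Theorem 3.4]{newey1994}; \citealp[Theorems 5.21 and 5.41]{vaart1998}).
Each version makes $\bpsi$ integrable at all nearby parameter values, and this
alone is more than we need.

\begin{proposition}\label{prop:reg}
Let Assumptions A1 to A3 hold, with both logistic models correct.
\begin{enumerate}
\item[(i)] If $\bpsi$ is $\Pcc$-integrable at every parameter value in a
neighbourhood of $\btheta$, then $\bX$ has a finite moment generating function
near the origin. In particular, $\E\|\bX\|^2<\infty$.
\item[(ii)] Assumption A4 holds if $\Var(\bX)$ is finite and nonsingular and
$\E\{1/e_a(\bX)\}<\infty$ for $a=0,1$.
\end{enumerate}
\end{proposition}

By part (i), Theorem~\ref{thm:asym} contains the original theorem. By part (ii),
it covers more. For example, let $X$ be standard lognormal, let $h(X)=X$ and
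$Y(a,m)=I(X>1)$, and let $A$ and $M(0)=M(1)$ be fair coins independent of each
other and of $X$. All our assumptions hold, but the textbook conditions fail
because $X$ has no exponential moment. The proposition serves only for this
comparison and is not used to prove the theorem.

\section{Discussion}\label{sec:disc}

Three properties of the estimator make a direct proof possible. The weighted
sample is linear in the prevalence, so calibration requires only algebra. The
logarithm of a logistic probability has bounded derivatives, so errors in the
fitted weights are relative errors, however small the propensity score. Finally,
the true weights average to one at every covariate value, so these relative
errors can be summed using only the variance of the covariates. The limit
theorems invoked are the ordinary law of large numbers, the central limit
theorem and Slutsky's lemma.

The argument relies on the logistic form of the two models, which is part of the
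theorem as stated, and it is no substitute for general M-estimation theory with
arbitrary working models. We have not treated the density-ratio estimators, the
overidentification test or the matched designs of \citet{islam2026}, which lie
outside their three theorems.

\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section{Proofs}

Since $0<\pi<1$, a function is integrable under $P$ if and only if it is
integrable under both $P_0$ and $P_1$, and likewise for $\Pcc$.

\subsection{Proof of Theorem~\ref{thm:pi}}

Equation (\ref{eq:mix}) with $g=\bh$ reads $\bt-\bmu_0=\pi\bDelta$. This is the
first assertion and part (iii), and multiplying by $\bDelta^\top\mathbf W$ gives
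part (i). For part (ii), the population $\pi'P_1+(1-\pi')P_0$ has the same case
and control laws as $P$, and its mean of $\bh$ is $\bt+(\pi'-\pi)\bDelta$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

Summing over the values of $(A,M)$ gives, for bounded $g$,
\[
\E(W_{a,a^\ast}\,g\mid\bX)=\sum_m f(m\mid a^\ast,\bX)\,\E(g\mid A=a,M=m,\bX).
\]
For $g=1$ the sum is one. For $g=Y$, Assumption C1 and the first three parts of
C2 turn the summand into $P\{M(a^\ast)=m\mid\bX\}\,\E\{Y(a,m)\mid\bX\}$, which by
the fourth part is $\E[I\{M(a^\ast)=m\}Y(a,m)\mid\bX]$. Therefore
\begin{equation}
\E(W_{a,a^\ast}\mid\bX)=1,\qquad \E(W_{a,a^\ast}Y)=\nu(a,a^\ast),
\label{eq:Wmean}
\end{equation}
and (\ref{eq:mix}) gives the formula for $\nu$. Next let $U$ be $\bX$ or
$(A,\bX)$. For bounded $g$ and $k$, (\ref{eq:mix}) shows that
$\Ecc[\omega\{g-\E(g\mid U)\}k(U)]=0$. Hence
$\Ecc(\omega g\mid U)=\E(g\mid U)\Ecc(\omega\mid U)$, and the other two formulas
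follow because $\omega>0$. \qed

\subsection{Proof of Theorem~\ref{thm:asym}}

Functions written without an argument are evaluated at the true parameter, a dot
denotes $\partial/\partial\bfeta^\top$, and $\approx$ denotes equality up to
$o_p(n^{-1/2})$. Let $\tilde P=\pi\hat P_1+(1-\pi)\hat P_0$. We have
$P\bphi=\mathbf 0$ by Assumption A2, the correctness of the models and
(\ref{eq:Wmean}). The central limit theorem in the two independent samples thus
gives
\begin{equation}
\sqrt n\,\tilde P\bphi
=\sqrt{\lambda n_1}\,(\hat P_1-P_1)\bpsi+\sqrt{(1-\lambda)n_0}\,(\hat P_0-P_0)\bpsi
\to N(\mathbf 0,\mathbf B). \label{eq:clt}
\end{equation}
Differentiating $\bpsi=\omega\bphi$, and using (\ref{eq:mix}) and
(\ref{eq:Wmean}), we find
\begin{equation}
\mathbf A=\begin{pmatrix}
\bc^\top\bDelta&\mathbf 0&\mathbf 0\\
(P_1-P_0)\bs&-\mathbf H&\mathbf 0\\
(P_1-P_0)\bphi_\nu&\mathbf K&-\mathbf I_4\end{pmatrix},\qquad
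\mathbf G=\begin{pmatrix}-\bc^\top\\\mathbf 0\\\mathbf 0\end{pmatrix},
\label{eq:A}
\end{equation}
where $\mathbf H=-P\dot\bs$ and $\mathbf K=P\dot\bphi_\nu$; both are finite by
the bounds in Step 2. The matrix $\mathbf H$ is positive definite, because
$\ell$ is concave and $\mathbf A$ is nonsingular.

\paragraph{Step 1: the prevalence.}
Equation (\ref{eq:pihat}) rearranges to
$\hat\bc^\top\hat\bDelta(\hat\pi-\pi)=\hat\bc^\top(\hat\bt-\tilde P\bh)$. Here
$\hat\bt-\tilde P\bh=O_p(n^{-1/2})$ and
$\hat\bc^\top\hat\bDelta\to\bc^\top\bDelta\neq0$ in probability. Hence
$\hat\pi-\pi=O_p(n^{-1/2})$ and
\begin{equation}
-\bc^\top\bDelta(\hat\pi-\pi)\approx\tilde P\phi_\pi-\bc^\top(\hat\bt-\bt).
\label{eq:row1}
\end{equation}
We may assume $0<\hat\pi<1$, since this has probability tending to one. As
$\hat P=\tilde P+(\hat\pi-\pi)(\hat P_1-\hat P_0)$, the law of large numbers gives,
for each fixed integrable $g$,
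\begin{equation}
\hat Pg\approx\tilde Pg+(\hat\pi-\pi)(P_1-P_0)g. \label{eq:transfer}
\end{equation}
In particular $\hat Pg\to Pg$ in probability, and
$\hat P\bphi=O_p(n^{-1/2})$ by (\ref{eq:clt}).

\paragraph{Step 2: one ball for the whole sample.}
Let $R=2+\|\bX\|$. Each of $\log e_a$ and $\log f(m\mid a,\bX)$ has the form
$\log\expit(\mathbf z^\top\bfeta)$ with $\|\mathbf z\|\le R$. The first three
derivatives of $\log\expit$ are bounded by one, so the $k$th derivative of such
a term in $\bfeta$ has norm at most $R^k$ everywhere, for $k=1,2,3$. Now $\ell$ is
a sum of two such terms, and each weight $W=W_{a,a^\ast}$ is $I(A=a)$ times the
exponential of a signed sum of three. Thus $\|\dot\bs\|\le2R^2$ and
$\|\dot W\|\le3RW$. If $R\|\bd\|\le1$, the weight is at most $\exp(3)W$ on the
segment from $\bfeta$ to $\bfeta+\bd$, and Taylor's formula gives
\begin{align}
\|\bs(\bfeta+\bd)-\bs-\dot\bs\bd\|&\le R^3\|\bd\|^2, \label{eq:taylors}\\
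|W(\bfeta+\bd)-W-\dot W\bd|&\le C\,WR^2\|\bd\|^2, \label{eq:taylorW}
\end{align}
with $C=6\exp(3)$. By (\ref{eq:Wmean}), $P(WR^2)=PR^2<\infty$.

Let $R_n$ be the largest value of $R$ in the sample. For every $\epsilon>0$,
\[
\Pr(R_n>\epsilon\sqrt n)\le\sum_yn_yP_y(R>\epsilon\sqrt n)
\le\epsilon^{-2}\sum_yP_y\{R^2I(R>\epsilon\sqrt n)\}\to0 .
\]
The radius $r_n=(\sqrt n\,R_n)^{-1/2}$ therefore satisfies
\[
R_nr_n=n^{-1/2}/r_n=(R_n/\sqrt n)^{1/2}=o_p(1).
\]
With probability tending to one, (\ref{eq:taylors}) and (\ref{eq:taylorW}) then
hold for every sampled individual and all $\|\bd\|\le r_n$.

\paragraph{Step 3: the logistic fits.}
Average (\ref{eq:taylors}) under $\hat P$. Since
$r_n\hat PR^3\le R_nr_n\hat PR^2=o_p(1)$ and $\hat P\dot\bs\to-\mathbf H$ in
probability,
\begin{equation}
\hat P\bs(\bfeta+\bd)=\hat P\bs-\mathbf H\bd+o_p(1)\|\bd\|
\quad\text{uniformly in }\|\bd\|\le r_n. \label{eq:score}
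\end{equation}
Also $\hat P\bs=O_p(n^{-1/2})=o_p(r_n)$. On the sphere $\|\bd\|=r_n$ we thus have
$\bd^\top\hat P\bs(\bfeta+\bd)=-\bd^\top\mathbf H\bd+o_p(r_n^2)$, which with
probability tending to one is negative on the whole sphere. The maximum of
$\hat P\ell(\bfeta+\bd)$ over the ball is then interior and provides a root
$\hat\bfeta$. There is no other root: once $\hat P\dot\bs$ is nonsingular, both
logistic design matrices have full column rank, so $\hat P\ell$ is strictly
concave on the whole parameter space. Putting $\bd=\hat\bfeta-\bfeta$ in
(\ref{eq:score}) gives first $\hat\bfeta-\bfeta=O_p(n^{-1/2})$ and then
\begin{equation}
\mathbf H(\hat\bfeta-\bfeta)\approx\hat P\bs. \label{eq:row2}
\end{equation}

\paragraph{Step 4: the risks.}
For each pair $(a,a^\ast)$, suppressed from the notation, $\hat\nu$ solves
\[
(\hat\nu-\nu)\,\hat PW(\hat\bfeta)=\hat P\{W(\hat\bfeta)(Y-\nu)\}.
\]
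Replace $W(\hat\bfeta)$ by $W+\dot W(\hat\bfeta-\bfeta)$ in both averages. By
(\ref{eq:taylorW}) and $|Y-\nu|\le1$, each changes by at most
$C\|\hat\bfeta-\bfeta\|^2\hat P(WR^2)=O_p(n^{-1})$. Hence
$\hat PW(\hat\bfeta)\to PW=1$ in probability, so the solution exists and is
unique with probability tending to one, and
\begin{equation}
\hat\bnu-\bnu\approx\hat P\bphi_\nu+\mathbf K(\hat\bfeta-\bfeta). \label{eq:row3}
\end{equation}

Finally, substitute (\ref{eq:transfer}) for $\hat P\bs$ and $\hat P\bphi_\nu$. By
(\ref{eq:A}), equations (\ref{eq:row1}), (\ref{eq:row2}) and (\ref{eq:row3})
become the three block rows of
\[
-\mathbf A(\hat\btheta-\btheta)\approx\tilde P\bphi+\mathbf G(\hat\bt-\bt).
\]
The two terms on the right are independent, so (\ref{eq:clt}) and Slutsky's
lemma give the first limit. The second follows from
$\log\hat\bnu-\log\bnu\approx\mathbf D(\hat\bnu-\bnu)$. \qed

\paragraph{The iterated weight matrix.}
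The algorithm of \citet{islam2026} uses $\hat\bc=\hat{\mathbf W}\hat\bDelta$ and
updates $\hat{\mathbf W}$ a fixed number of times, each time inverting a plug-in
estimate of $\bOmega$. The scale of $\hat{\mathbf W}$ cancels in
(\ref{eq:pihat}). Suppose that the initial matrix has a positive definite limit
and that $\bLambda$ is estimated consistently. By Step 1 and induction, every
iterate of $\hat\pi$ is consistent and every updated $\hat\bc$ converges in
probability to $\bOmega^{-1}\bDelta$, as Section~\ref{sec:stage1} requires.
Truncating $\hat\pi$ to an interval with $\pi$ in its interior changes the
estimator with probability tending to zero.

\subsection{Proof of Proposition~\ref{prop:reg}}

(i) Subtracting the component $\omega W_{a,a}\{Y-\nu(a,a)\}$ of $\bpsi$ at two
values of $\nu(a,a)$ shows that $\E W_{a,a}(\bm\beta')<\infty$ for all
$\bm\beta'$ near $\bm\beta$. With $v=\exp(-\tilde\bX^\top\mathbf b)$, the logistic
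model gives
\[
\E\{W_{1,1}(\bm\beta+\mathbf b)+W_{0,0}(\bm\beta-\mathbf b)\mid\bX\}
=(e_1+e_0v)+(e_0+e_1v)=1+v .
\]
Hence $\E\exp(-\tilde\bX^\top\mathbf b)<\infty$ for all small $\mathbf b$.

(ii) Let $\gamma_A$ be the last coordinate of $\bm\gamma$. Since $\log\expit$ has
derivative at most one, the mediator ratio in $W_{a,a^\ast}$ is at most
$\exp|\gamma_A|$, so $\E W_{a,a^\ast}^2\le\exp(2|\gamma_A|)\E(1/e_a)<\infty$.
Together with $\|\bs\|\le2R$ and Assumption A2, this makes $\mathbf B$ finite. The
matrix $\mathbf H$ is block diagonal, with blocks
\[
\E(e_0e_1\tilde\bX\tilde\bX^\top),\qquad
\E\{f(0\mid A,\bX)f(1\mid A,\bX)\mathbf Z_A\mathbf Z_A^\top\}.
\]
A null vector of either block would give an almost sure linear relation among
$1$, $\bX$ and $A$. The coefficient of $A$ must vanish because $0<e_1<1$, and the
others must then vanish because $\Var(\bX)$ is nonsingular. So $\mathbf H$ is
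nonsingular, and by (\ref{eq:A}) so is $\mathbf A$. \qed

\end{document}
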